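\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newenvironment{conditions}
  {\begin{itemize}[leftmargin=3.2em,font=\normalfont]\itshape}
  {\end{itemize}}

\newcommand{\bd}{\mathbf{d}} \newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}} \newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}} \newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}} \newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}} \newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}} \newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}} \newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}} \newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}} \newcommand{\RR}{\mathbb{R}}

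\begin{document}

\title{Prioritized Inverse Kinematics: A Short Proof of Task Convergence and Stability in Nonsingular Task Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prioritized inverse kinematics (PIK) solution is a velocity command for several ranked tasks, and it may be discontinuous at singularities.
An and Lee showed that, under regularity and gain conditions, it generates a unique nonsingular joint trajectory if the desired task trajectories lie in nonsingular task spaces and the motion starts in the nonsingular region with small errors.
With an integrable feedforward term and further conditions, they obtained task convergence and stability in continuous and discrete time.
We derive these results, with one misprinted time interval corrected, from a single differential inequality for the largest normalized task error.
The proof needs no extension of the vector field, no induction over the tasks, and no M-matrix theory.
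One stability argument covers both exact trajectories and Euler approximations with small steps.
We also find that two of the twelve original assumptions are unnecessary, and that the conditions given for stability in continuous time already imply uniform stability.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rioritized} inverse kinematics (PIK) asks for a joint motion that serves several tasks ranked by importance.
The joint velocity is chosen so that each task acts only in the directions left free by the tasks above it \cite{Nakamura}, and the task errors are fed back to suppress drift \cite{Chiacchio}.
The motion is obtained by integrating this velocity, either exactly or by the Euler method.
The projections that enforce the ranking can jump where the Jacobian loses rank.
An analysis of convergence must therefore account for the existence of the motion and for its behavior near such configurations.

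Antonelli \cite{Antonelli} gave gain conditions for convergence to constant targets along motions that are assumed to be nonsingular.
In discrete time, Falco and Natale \cite{Falco} bounded the gain and the initial error for a single task, and Fiore and Natale \cite{Fiore} allowed a time-varying task function.
Marti-Saumell \emph{et al.} \cite{Marti} tuned the gains of a hierarchy using a first-order approximation of the error dynamics.
An and Lee \cite{AnLeeNonsmooth} studied nonsmooth PIK solutions, and An, Lee, and Park \cite{AnLeePark} gave conditions for ultimate boundedness under prioritized feedback linearization.

Our subject is the main theorem of An and Lee \cite[Theorem 4]{AnLee}, together with its discrete-time counterpart \cite[Theorem 5]{AnLee}.
These theorems deduce nonsingularity of the motion from conditions on the desired task trajectories, the initial value, and the gains, and then give successive conditions for convergence and stability.
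The original proof is the only one we know, and it has several layers.
It extends the vector field to the whole space by a Whitney-type cover and a partition of unity.
It then bounds the task errors by recursively defined majorants, with a second recursion for exponential decay.
In discrete time, it solves coupled integral inequalities by two M-matrix arguments and proves stability again.

In this paper, we replace those constructions by two observations.
First, the set of nonsingular states with small task errors is open, so the classical existence theorem applies to the vector field as it stands.
Second, the gain condition of \cite{AnLee} says that the error dynamics is diagonally dominant when each error is divided by its tolerance.
The largest normalized error therefore satisfies one scalar inequality, \eqref{eq:key} below.
This inequality confines the motion, makes the errors decay when the feedforward term is integrable, and leaves room for the error of the Euler method.

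Weighted norms are a standard tool for interconnected systems; see Russo, di Bernardo, and Sontag \cite{Russo}.
Deducing stability from bounds on arc length is the method of Bhat and Bernstein \cite{Bhat}, and treating an Euler polygon as a curve with a small defect is classical \cite[Section I.10]{Hairer}.
From \cite{AnLee} we retain the error dynamics, the division of time into a bounded interval and a tail, the Taylor estimate for square Jacobians, and the way of splitting and absorbing the sampling error.
All of these steps are proved here, and no result on PIK is quoted in the proof.

Section \ref{sec:pik} fixes the setting.
Section \ref{sec:ct} proves the continuous-time theorem.
Section \ref{sec:dt} obtains the discrete-time theorem from two estimates of the defect, and explains why one interval printed as $[t_0,\infty)$ in \cite[Theorem 5]{AnLee} must be read as the bounded interval used in its proof.
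Section \ref{sec:conclusion} concludes.
Assumptions and stability notions are numbered as in \cite{AnLee}.

\section{Prioritized Inverse Kinematics}
\label{sec:pik}

\subsection{A Class of PIK Solutions}

Write $\bx=(t,\bq)\in X=\RR\times\RR^n$.
There are $l$ tasks, indexed by $a,b\in\{1,\dots,l\}$, of dimensions $m_a$ with $m=\sum_a m_a\le n$.
The forward kinematic function $\bff=(\bff_1,\dots,\bff_l):X\to\RR^m$ and the desired task trajectory $\bp=(\bp_1,\dots,\bp_l):\RR\to\RR^m$ are differentiable, and $\bF=[\,\bff_t\ \ \bF_q\,]$ is the derivative of $\bff$.
The task error and the feedforward term are
\begin{equation*}
\be=\bp-\bff,\qquad \bv=\dot\bp-\bff_t,
\end{equation*}
with blocks $\be_a,\bv_a\in\RR^{m_a}$.

Given a preconditioner $\bR:X\to GL_n(\RR)$, take at each point a factorization
\begin{equation*}
\bJ=\bF_q\bR^{-1}=\bC\hat\bJ,
\end{equation*}
where $\bC\in\RR^{m\times m}$ is lower triangular and $\hat\bJ\in\RR^{m\times n}$ has orthonormal rows.
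Matrices are partitioned according to the tasks, so that $\bJ_a$ is a block row and $\bC_{ab}$ is a block.
Let $\bC_D=\mathrm{diag}(\bC_{11},\dots,\bC_{ll})$, let $\bL:X\to\RR^{m\times m}$ be block lower triangular, and let $\bK=\mathrm{diag}(k_1\bI_{m_1},\dots,k_l\bI_{m_l})$ with gains $k_a>0$.
The PIK solutions considered in \cite{AnLee} are
\begin{equation*}
\bu=\bM(\bv+\bK\be),\qquad \bM=\bR^{-1}\hat\bJ^T\bC_D^T\bL.
\end{equation*}

\subsection{Problem Statement}

A \emph{joint trajectory} is a continuous function $\by:[t_1,\infty)\to\RR^n$ that satisfies
\begin{equation}
\label{eq:ode}
\dot\by(t)=\bu(t,\by(t))\qquad(t>t_1).
\end{equation}
We ask whether a given initial value determines a unique joint trajectory, whether its task errors vanish, and whether nearby exact and approximated trajectories stay close to it.

Norms are Euclidean norms or the induced matrix norms, and $B_n$ is the closed unit ball of $\RR^n$.
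The first two assumptions of \cite{AnLee} are the following; we never use (A1).
\begin{conditions}
\item[(A1)] $\bp$ and $\bff/(1+\|\bq\|)$ are bounded.
\item[(A2)] Each of $\dot\bp$, $\bF$, $\bR^{-1}$ is bounded and locally Lipschitz.
\end{conditions}

Differential inequalities for locally Lipschitz functions are understood almost everywhere.
Gronwall's inequality says that $\dot\xi\le\alpha\xi+\beta$, with $\alpha\in\RR$ and $\beta$ locally integrable, implies
\begin{equation*}
\xi(t)\le e^{\alpha(t-s)}\xi(s)+\int_s^te^{\alpha(t-r)}\beta(r)\,dr\qquad(s\le t).
\end{equation*}
We also use the fact that locally Lipschitz maps are Lipschitz on compact sets, and the Picard--Lindel\"of theorem in the following form \cite[Chapter 2]{Teschl}.

\begin{lemma}
\label{lem:picard}
Let $\bu$ be locally Lipschitz on an open set $U\subset X$.
For each initial value $(t_1,\bq_1)\in U$, equation \eqref{eq:ode} has a solution on an interval $[t_1,t_+)$, with graph in $U$, that extends every other such solution.
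If $t_+<\infty$, then its graph is contained in no compact subset of $U$.
\end{lemma}

\section{Continuous Time}
\label{sec:ct}

We first find an open set on which Lemma \ref{lem:picard} applies, and then estimate the task errors along curves in that set.

\subsection{Domain Restriction}
\label{sec:domain}

The matrix $\bA=\bF_q\bM=\bC\bC_D^T\bL$ is block lower triangular.
Assume the following.
\begin{conditions}
\item[(A3)] There are constants $r_\Theta,\theta_a,\omega_a>0$ and a continuous set-valued map $\Theta:\RR\to2^{\RR^n}$, with nonempty closed values and graph $G=\{(t,\bq)\mid\bq\in\Theta(t)\}$, such that
\begin{enumerate}
\item if $\bq\in\Theta(t)+r_\Theta B_n$ and $\|\be_a(t,\bq)\|\le\theta_a$ for all $a$, then $\bq\in\Theta(t)$;
\item $\bA_{aa}+\bA_{aa}^T\ge2\omega_a\bI_{m_a}$ on $G$ for all $a$.
\end{enumerate}
\item[(A4)] The restriction of $\bL$ to $G$ is bounded and locally Lipschitz.
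\end{conditions}
Condition 1) is the requirement of \cite{AnLee} that the desired task trajectories lie in nonsingular task spaces, written as an implication.
Fix tolerances $\theta_a'\in(0,\theta_a]$ and define
\begin{equation*}
V(\bx)=\max_a\frac{\|\be_a(\bx)\|}{\theta_a'},\qquad U=\{\bx\in G\mid V(\bx)<1\}.
\end{equation*}
By (A2), $\be$ and $V$ are Lipschitz on $X$.
Let $L_V$ be a Lipschitz constant of $V$.

The distance $D(t,\bq)$ from $\bq$ to $\Theta(t)$ is continuous on $X$.
Indeed, it is $1$-Lipschitz in $\bq$, and lower and upper semicontinuity of $\Theta$ make it upper and lower semicontinuous in $t$, respectively.
Hence $G=\{D=0\}$ is closed, and condition 1) gives
\begin{equation}
\label{eq:open}
U=\{\bx\in X\mid D(\bx)<r_\Theta,\ V(\bx)<1\}.
\end{equation}
In particular, $U$ is open in $X$.

We check that $\bu$ is locally Lipschitz on $G$.
Put $\bN=\bC_D\hat\bJ$.
Since $\|\bN\|=\|\bC_D\|\le\|\bC\|=\|\bJ\|$, the matrices $\bN$, $\bM$, and $\bA$ are bounded on $G$.
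By condition 2), the singular values of $\bA_{aa}$ are at least $\omega_a$.
So $|\det\bA|\ge\prod_a\omega_a^{m_a}$, and $\bA^{-1}$ is bounded on $G$ by Cramer's rule.
The identities
\begin{equation}
\label{eq:inverse}
\bF_q(\bM\bA^{-1})=\bI_m=\bJ(\bN^T\bL\bA^{-1})
\end{equation}
give bounded right inverses of $\bF_q$ and $\bJ$.
Thus $\bJ(G)$ lies in a compact set of matrices of rank $m$.
For a matrix of rank $m$, orthogonalization gives $\bN_1=\bJ_1$ and
\begin{equation*}
\bN_a=\bJ_a-\bJ_a\bW_a^T(\bW_a\bW_a^T)^{-1}\bW_a\qquad(a>1),
\end{equation*}
where $\bW_a$ stacks $\bJ_1,\dots,\bJ_{a-1}$.
This is a smooth function of $\bJ$, so it is Lipschitz on that compact set.
Therefore $\bM$ and $\bu$ are locally Lipschitz on $G$.
Since $\bv$ and $\be$ are bounded on $U$, we also have $M_u=\sup_U\|\bu\|<\infty$.

\subsection{Error Inequality}

Let $\bw=(\bI_m-\bA)\bv$, and let $M_a,M_{ab}>0$ be constants with $\|\bw_a\|\le M_a$ and $\|\bA_{ab}\|\le M_{ab}$ on $G$.
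The conditions on the initial value and the gains are
\begin{conditions}
\item[(A5)] $(t_0,\bq_0)\in U$;
\item[(A6)] $k_a\omega_a\theta_a'>M_a+\sum_{b<a}k_bM_{ab}\theta_b$ for all $a$.
\end{conditions}
Since $\theta_b'\le\theta_b$, we can fix $\rho>0$ such that, for all $a$,
\begin{equation}
\label{eq:rho}
k_a\omega_a\theta_a'-\sum_{b<a}k_bM_{ab}\theta_b'\ge M_a+2\rho\theta_a'.
\end{equation}
We also fix $c\ge1$ so large that, on $G$ and for all $a$, the quantities $M_a$, $\|\bI_m-\bA\|$, and $\|\bF_q\|$ are at most $c\theta_a'$, and
\begin{equation}
\label{eq:speed}
\|\bu\|\le c(V+\|\bv\|).
\end{equation}

A \emph{path} is a locally Lipschitz curve $\by$, defined on an interval with initial time $t_1$, whose graph lies in $U$.
Its error and its \emph{defect} are
\begin{equation*}
\phi(t)=V(t,\by(t)),\qquad \bd(t)=\dot\by(t)-\bu(t,\by(t)).
\end{equation*}
The defect is zero for solutions of \eqref{eq:ode}; we carry it for use in Section \ref{sec:dt}.
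We claim that every path satisfies
\begin{equation}
\label{eq:key}
\dot\phi\le-2\rho\phi+c\min\{1-\phi,\|\bv\|\}+c\|\bd\|.
\end{equation}

Along the path,
\begin{equation*}
\dot\be=\bv-\bF_q\dot\by=-\bA\bK\be+\bw-\bF_q\bd.
\end{equation*}
Consider an interior time $t$ at which $\by$ and $\phi$ are differentiable.
If $\phi(t)=0$, then $\dot\phi(t)=0$ and \eqref{eq:key} holds.
Otherwise, choose $a$ with $\|\be_a\|=\theta_a'\phi$ at $t$.
The nonnegative function $\theta_a'\phi-\|\be_a\|$ vanishes at $t$, so its derivative vanishes there too.
Using (A3), $\|\be_b\|\le\theta_b'\phi$, and \eqref{eq:rho}, we obtain
\begin{align*}
\theta_a'\dot\phi
&=\langle\be_a,\dot\be_a\rangle/\|\be_a\|\\
&\le-k_a\omega_a\theta_a'\phi+\sum_{b<a}k_bM_{ab}\theta_b'\phi+\|\bw_a\|+\|\bF_q\|\|\bd\|\\
&\le-2\rho\theta_a'\phi+(\|\bw_a\|-M_a\phi)+c\theta_a'\|\bd\|.
\end{align*}
The term in parentheses is at most $M_a(1-\phi)$, and it is also at most $\|\bI_m-\bA\|\|\bv\|$.
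Dividing by $\theta_a'$ proves \eqref{eq:key}.

\subsection{Trajectory Existence}

Let $\kappa=(c+\rho)/(c+2\rho)<1$.
If a path satisfies $c\|\bd\|\le\rho$, then the first entry of the minimum in \eqref{eq:key} gives $\dot\phi\le-(c+2\rho)(\phi-\kappa)$, and hence
\begin{equation}
\label{eq:margin}
\phi(t)\le\max\{\phi(t_1),\kappa\}<1.
\end{equation}
Since $G$ is closed, \emph{the closure of the graph of such a path lies in $U$}.

Apply this to the solution $\by$ given by Lemma \ref{lem:picard} for any initial value in $U$.
Its speed is at most $M_u$.
If $t_+$ were finite, the closure of its graph would be a compact subset of $U$.
So $t_+=\infty$.
Any other joint trajectory with the same initial value agrees with $\by$ up to its first exit from $U$.
By continuity it would still be in $U$ at that time, so it never exits and equals $\by$.

From now on, $\bq(\cdot)$ is the joint trajectory from $(t_0,\bq_0)$, and $\phi_0(t)=V(t,\bq(t))$.
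By \eqref{eq:margin}, we can fix $\delta_0\in(0,r_\Theta)$ with $\sup\phi_0+L_V\delta_0<1$.
Then \eqref{eq:open} gives
\begin{equation}
\label{eq:tube}
\{t\}\times(\bq(t)+\delta_0B_n)\subset U\qquad(t\ge t_0).
\end{equation}

\subsection{Task Convergence}
\label{sec:convergence}

Assume that
\begin{conditions}
\item[(A7)] there are integrable functions $\psi_a:\RR\to[0,\infty)$ with $\|\bv_a(t,\bq)\|\le\psi_a(t)$ on $G$ for all $a$,
\end{conditions}
and put $\psi=\sum_a\psi_a$.
By \eqref{eq:speed} and the second entry of the minimum in \eqref{eq:key}, every joint trajectory starting in $U$ satisfies
\begin{equation}
\label{eq:pair}
\dot\phi\le-\rho\phi+g,\qquad\|\dot\by\|\le2c\phi+g
\end{equation}
with $g=c\psi$.

Consider any path on $[t_1,\infty)$, $t_1\ge t_0$, that satisfies \eqref{eq:pair} with an integrable $g:[t_0,\infty)\to[0,\infty)$.
Write $\Gamma(s)=\int_s^\infty g$.
Gronwall's inequality gives
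\begin{equation}
\label{eq:decay}
\phi(t)\le\phi(s)e^{-\rho(t-s)}+\Gamma(s)\qquad(t_1\le s\le t).
\end{equation}
Taking $s=t_1+r$, we find
\begin{equation}
\label{eq:uniform}
\phi(t_1+2r)\le e^{-\rho r}+\Gamma(t_0+r)\to0\qquad(r\to\infty).
\end{equation}
Integrating the two inequalities \eqref{eq:pair} gives $\rho\int_s^\infty\phi\le\phi(s)+\Gamma(s)$ and then, with $c_1=1+2c/\rho$,
\begin{equation}
\label{eq:length}
\int_s^\infty\|\dot\by\|\le c_1(\phi(s)+\Gamma(s)).
\end{equation}
Thus the task errors are integrable and tend to zero.
The path has finite length, so $\by(t)$ converges.

\subsection{Stability}
\label{sec:stability}

For $\delta\in(0,\delta_0]$, let $S(\delta)$ be the set of joint trajectories $\by$, with any initial time $t_1\ge t_0$, such that $\|\by(t_1)-\bq(t_1)\|\le\delta$.
By \eqref{eq:tube}, each such initial value lies in $U$ and generates exactly one joint trajectory.
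With $z(t)=\|\by(t)-\bq(t)\|$, the four stability notions are as follows.
\begin{conditions}
\item[(S1)] Stability: for all $\epsilon>0$ and $t_1\ge t_0$ there is $\delta$ such that $z<\epsilon$ on $[t_1,\infty)$ for every $\by\in S(\delta)$ with initial time $t_1$.
\item[(S2)] Uniform stability: \textup{(S1)} holds with $\delta$ independent of $t_1$.
\item[(S3)] Uniform asymptotic stability: \textup{(S2)} holds and, for some $\delta$, $z(t_1+r)\to0$ as $r\to\infty$, uniformly over $\by\in S(\delta)$.
\item[(S4)] Exponential stability: there are $\delta,\Lambda,\lambda>0$ such that $z(t)\le\Lambda z(t_1)e^{-\lambda(t-t_1)}$ for all $\by\in S(\delta)$ and $t\ge t_1$.
\end{conditions}
Besides the bound $z(t_1)\le\delta$, the proofs use only two properties of the family $S$.
\begin{conditions}
\item[(P1)] For small $\delta$, the curve $\bq$ and all members of $S(\delta)$ are paths satisfying \eqref{eq:pair} with a common integrable $g$, which vanishes almost everywhere if $\psi$ does.
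\item[(P2)] For each $T>t_0$, the supremum of $z(t)$ over $\by\in S(\delta)$ and $t_1\le t\le T$ tends to zero as $\delta\to0$.
\end{conditions}
We have already proved (P1).
For (P2), note that a path with $t_1\ge t_0$, $z(t_1)\le\delta_0$, and speed at most $M_u$ stays until time $T$ in the compact set
\begin{equation*}
Q_T=G\cap\bigl([t_0,T]\times(\bq_0+r_TB_n)\bigr),
\end{equation*}
where $r_T=\delta_0+M_u(T-t_0)$.
If $L_T$ is a Lipschitz constant of $\bu$ on $Q_T\cap U$, then such a path satisfies
\begin{equation}
\label{eq:compare}
\dot z\le L_Tz+\|\bd\|\qquad(t\le T).
\end{equation}
For $\by\in S(\delta)$ this gives $z(t)\le\delta e^{L_T(T-t_0)}$ for $t_1\le t\le T$, which proves (P2).

\subsubsection{Uniform Stability}

Let $t\ge s\ge t_1$.
Apply \eqref{eq:length} to both $\by$ and $\bq$, and use $\phi\le\phi_0+L_Vz$:
\begin{align}
z(t)&\le z(s)+c_1\bigl(\phi(s)+\phi_0(s)+2\Gamma(s)\bigr)\nonumber\\
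&\le(1+c_1L_V)z(s)+2c_1\bigl(\phi_0(s)+\Gamma(s)\bigr).\label{eq:tail}
\end{align}
The last term does not depend on $\by$ or $t_1$.
Given $\epsilon>0$, choose $T>t_0$ such that this term is less than $\epsilon/2$ for all $s\ge T$, and take $s=\max\{t_1,T\}$.
For small $\delta$, every $\by\in S(\delta)$ satisfies $(1+c_1L_V)z<\epsilon/2$ on $[t_1,s]$.
This follows from (P2) if $t_1\le T$, and from $z(t_1)\le\delta$ otherwise.
Together with \eqref{eq:tail}, it gives $z<\epsilon$ on $[t_1,\infty)$.
This proves (S2), and hence (S1).

\subsubsection{Uniform Asymptotic Stability}

Assume that
\begin{conditions}
\item[(A8)] $\bF$, $\bR^{-1}$, $\bL$ are Lipschitz on $G$, and $\dot\bp$ is Lipschitz on $\RR$;
\item[(A9)] $m=n$.
\end{conditions}
By \eqref{eq:inverse}, $\bF_q$ has a bounded inverse on $G$.
If $z(t)\le\delta_0$, then the segment from $(t,\bq(t))$ to $(t,\by(t))$ lies in $G$ by \eqref{eq:tube}.
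With $L_F$ a Lipschitz constant of $\bF$ on $G$, Taylor's formula gives, at time $t$,
\begin{equation*}
\|\bF_q(t,\bq)(\by-\bq)\|\le\|\be(t,\by)-\be(t,\bq)\|+L_Fz^2.
\end{equation*}
Hence $z\le c_2(\phi+\phi_0+z^2)$ for a constant $c_2>0$.
By (S2), we can choose $\delta$ so that $z\le\min\{\delta_0,1/(2c_2)\}$ at all times for every $\by\in S(\delta)$.
Then
\begin{equation}
\label{eq:joint}
z\le2c_2(\phi+\phi_0).
\end{equation}
Applying \eqref{eq:uniform} to $\by$ and to the restriction of $\bq$ to $[t_1,\infty)$ proves (S3).

\subsubsection{Exponential Stability}

Assume also that
\begin{conditions}
\item[(A10)] $\int_{\RR}\psi=0$ and $\be(t_0,\bq_0)=\mathbf{0}$.
\end{conditions}
Then $\Gamma=0$, and $\phi_0=0$ by \eqref{eq:decay}.
So $\phi(t_1)\le L_Vz(t_1)$, and \eqref{eq:joint} and \eqref{eq:decay} give (S4):
\begin{equation*}
z(t)\le2c_2\phi(t)\le2c_2L_Vz(t_1)e^{-\rho(t-t_1)}.
\end{equation*}

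We have proved the following theorem.
It contains \cite[Theorem 4]{AnLee}, which also assumes (A1) throughout and (A8) for (S2).

\begin{theorem}
\label{thm:ct}
Under \textup{(A2)--(A6)}, exactly one joint trajectory $\bq$ starts at $(t_0,\bq_0)$.
It satisfies $\bq(t)\in\Theta(t)$ and $\|\be_a(t,\bq(t))\|<\theta_a'$ for all $a$ and $t\ge t_0$.
Under \textup{(A2)--(A7)}, each $\|\be_a(t,\bq(t))\|$ is integrable on $[t_0,\infty)$ and tends to zero, and $\bq(t)$ has a limit in $\RR^n$.
Moreover,
\begin{enumerate}
\item \textup{(S1)} and \textup{(S2)} hold under \textup{(A2)--(A7)};
\item \textup{(S3)} holds under \textup{(A2)--(A9)};
\item \textup{(S4)} holds under \textup{(A2)--(A10)}.
\end{enumerate}
\end{theorem}

\section{Discrete Time}
\label{sec:dt}

A digital controller evaluates $\bu$ at sampling times and holds its value between them.
We show that the resulting curves have properties (P1) and (P2), so that the arguments above apply to them.
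We assume (A2)--(A6) throughout.
Assumption (A11) of \cite{AnLee}, that $\theta_a'<\theta_a$ for all $a$, is not needed.

\subsection{Approximated Joint Trajectory}

Given times $t_1=\tau_0<\tau_1<\cdots$ tending to infinity, an \emph{approximated joint trajectory} is a continuous function $\by:[t_1,\infty)\to\RR^n$ with
\begin{equation*}
\dot\by(t)=\bu(\bx_i)\quad(\tau_i<t<\tau_{i+1}),\qquad\bx_i=(\tau_i,\by(\tau_i)).
\end{equation*}
Its \emph{step size} is $\sup_i(\tau_{i+1}-\tau_i)$.
For $\delta\in(0,\delta_0]$, let $\tilde S(\delta)$ be the set of these curves with $t_1\ge t_0$, $z(t_1)\le\delta$, and step size at most $\delta$.

Fix $T>t_0$, and let $\by\in\tilde S(\delta)$ have $t_1<T$.
Let $t_*$ be the first time in $(t_1,T]$ at which its graph leaves $U$, or $T$ if there is none.
On $[t_1,t_*)$, the curve $\by$ is a path with speed at most $M_u$, so its graph lies in $Q_T$.
For $t<t_*$ in $(\tau_i,\tau_{i+1})$ and $\bx=(t,\by(t))$, we have $\|\bx_i-\bx\|\le(1+M_u)\delta$, and hence
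\begin{equation}
\label{eq:defect1}
\|\bd(t)\|=\|\bu(\bx_i)-\bu(\bx)\|\le L_T(1+M_u)\delta.
\end{equation}
Suppose that
\begin{equation}
\label{eq:step}
cL_T(1+M_u)\delta\le\rho.
\end{equation}
Then \eqref{eq:margin} holds on $[t_1,t_*)$, so $(t_*,\by(t_*))\in U$.
Thus $\by$ is a path on all of $[t_1,T]$.
By \eqref{eq:compare}, \eqref{eq:defect1}, and Gronwall's inequality,
\begin{equation*}
z(t)\le(2+M_u)\delta e^{L_T(T-t_0)}\qquad(t_1\le t\le T).
\end{equation*}
This proves (P2) for $\tilde S$.

Now assume (A8).
Products of bounded Lipschitz maps are Lipschitz, and $\bN$ is a Lipschitz function of $\bJ$ on $\bJ(G)$ by Section \ref{sec:domain}.
So $\bM$ is Lipschitz on $G$, and $\bu$ is Lipschitz on $U$.
We can therefore take $L_T$ independent of $T$.
Under \eqref{eq:step}, every member of $\tilde S(\delta)$ is then a path on $[t_1,\infty)$.

\subsection{Task Convergence}

Assume (A7), (A8), and that
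\begin{conditions}
\item[(A12)] for some $h>0$, each $\psi_a$ is nonincreasing on $[t_0-h,\infty)$.
\end{conditions}
In \cite{AnLee}, $h$ is a particular bound on the step size.
Put $\bar\psi(t)=\psi(t-h)$, let $\delta\le h$ satisfy \eqref{eq:step}, and let $\by\in\tilde S(\delta)$.
For $t\in(\tau_i,\tau_{i+1})$ and $\bx=(t,\by(t))$, write
\begin{align*}
\bd(t)={}&\bigl[(\bM\bv)(\bx_i)-(\bM\bv)(\bx)\bigr]\\
&+\bigl[\bM(\bx_i)-\bM(\bx)\bigr]\bK\be(\bx)\\
&+\bM(\bx_i)\bK\bigl[\be(\bx_i)-\be(\bx)\bigr].
\end{align*}
On the segment from $\bx_i$ to $\bx$, we have $\|\bv\|\le\bar\psi(t)$ and $\dot\be=\bv-\bF_q\dot\by(t)$.
So the three terms are bounded by constant multiples of $\bar\psi$, $\delta\phi$, and $\delta(\bar\psi+\|\dot\by\|)$, respectively, all evaluated at $t$.
By \eqref{eq:speed},
\begin{equation}
\label{eq:speed2}
\|\dot\by\|\le c(\phi+\bar\psi)+\|\bd\|.
\end{equation}
Hence $\|\bd\|\le c_3(\bar\psi+\delta\phi+\delta\|\bd\|)$ with a constant $c_3$ independent of $\by$, $t$, and $\delta$.
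If $2c_3\delta\le\min\{1,\rho/c\}$, it follows that
\begin{equation*}
\|\bd\|\le2c_3\bar\psi+\min\{1,\rho/c\}\,\phi.
\end{equation*}
Substituting this into \eqref{eq:key} and \eqref{eq:speed2} gives \eqref{eq:pair} with $g=c(1+2c_3)\bar\psi$.
The same $g$ serves for $\bq$, because $\psi\le\bar\psi$ on $[t_0,\infty)$.
This proves (P1) for $\tilde S$.
By Section \ref{sec:convergence}, the task errors of $\by$ are integrable and tend to zero, and $\by(t)$ converges.

\subsection{Stability}

The discrete-time notions (S5), (S6), and (S7) are (S2), (S3), and (S4), respectively, with $\tilde S$ in place of $S$.
The definitions in \cite{AnLee} use separate bounds for the initial deviation and the step size, which is equivalent because either bound may be decreased.
Since $\tilde S$ has properties (P1) and (P2), the three proofs in Section \ref{sec:stability} apply without change.

The results of this section give the following theorem.

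\begin{theorem}
\label{thm:dt}
Assume \textup{(A2)--(A6)}, and let $\bq$ be as in Theorem \ref{thm:ct}.
Each of the following holds for all approximated joint trajectories $\by$ from $(t_0,\bq_0)$ whose step size is below a positive threshold.
\begin{enumerate}
\item Given $T>t_0$ and $\epsilon>0$, on which the threshold may depend, we have $\by(t)\in\Theta(t)$, $\|\be_a(t,\by(t))\|<\theta_a'\le\theta_a$, and $\|\by(t)-\bq(t)\|<\epsilon$ for all $a$ and $t\in[t_0,T]$.
\item Under \textup{(A8)}, we have $\by(t)\in\Theta(t)$ and $\|\be_a(t,\by(t))\|<\theta_a'$ for all $a$ and $t\ge t_0$.
\item Under \textup{(A7)}, \textup{(A8)}, and \textup{(A12)}, each $\|\be_a(t,\by(t))\|$ is integrable on $[t_0,\infty)$ and tends to zero, and $\by(t)$ has a limit in $\RR^n$.
\end{enumerate}
Moreover, if \textup{(A12)} holds, then \textup{(A2)--(A8)} imply \textup{(S5)}, \textup{(A2)--(A9)} imply \textup{(S6)}, and \textup{(A2)--(A10)} imply \textup{(S7)}.
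\end{theorem}

\begin{remark*}
Theorem \ref{thm:dt} contains \cite[Theorem 5]{AnLee} once a misprint there is corrected.
The first error bound in that theorem is printed for $t\in[t_0,\infty)$, whereas \cite[Section IV-A]{AnLee} states and proves it on a bounded interval, as in item 1).
The printed version is false.
Take $l=n=2$, $\bff(t,\bq)=\bq$, $\bR=\bL=\bK=\bI_2$, $\Theta\equiv\RR^2$, $(t_0,\bq_0)=(0,\mathbf{0})$, and $p_1(t)=p_2(t)=\int_0^t\cos(s^2)\,ds$.
Then $\bA=\bI_2$, and (A1)--(A6) and (A11) hold with $\theta_a=1/2$, $\theta_a'=1/4$, $\omega_a=1$, and $M_a=M_{21}=1/10$.
There are partitions of arbitrarily small step size that eventually consist of the points $\sqrt{2\pi j}$, $j\in\mathbb{N}$.
For large $i$,
\begin{equation*}
y_a(\tau_{i+1})=y_a(\tau_i)+(\tau_{i+1}-\tau_i)\bigl(1+p_a(\tau_i)-y_a(\tau_i)\bigr).
\end{equation*}
The steps tend to zero and have infinite sum, and $p_a$ converges.
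Hence $y_a(\tau_i)-p_a(\tau_i)\to1>\theta_a$.
\end{remark*}

\section{Conclusion}
\label{sec:conclusion}

We have derived the existence, convergence, and stability theorems of An and Lee from the openness of $U$ and the scalar inequality \eqref{eq:key}.
Discrete time required only two estimates of the defect.
Assumptions (A1) and (A11) were not used, and (A8) was not needed for uniform stability in continuous time.
We have not optimized the constants: the rate $\rho$ comes from the slack in (A6) and can be smaller than the rate found in the original proof, although neither original theorem specifies a rate.
The analysis of preconditioning in \cite[Section V]{AnLee} is a separate subject and is not treated here.

\begin{thebibliography}{13}

\bibitem{Nakamura}
Y. Nakamura, H. Hanafusa, and T. Yoshikawa, ``Task-priority based redundancy control of robot manipulators,'' \emph{Int. J. Robot. Res.}, vol. 6, no. 2, pp. 3--15, 1987.

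\bibitem{Chiacchio}
P. Chiacchio, S. Chiaverini, L. Sciavicco, and B. Siciliano, ``Closed-loop inverse kinematics schemes for constrained redundant manipulators with task space augmentation and task priority strategy,'' \emph{Int. J. Robot. Res.}, vol. 10, no. 4, pp. 410--425, 1991.

\bibitem{Antonelli}
G. Antonelli, ``Stability analysis for prioritized closed-loop inverse kinematic algorithms for redundant robotic systems,'' \emph{IEEE Trans. Robot.}, vol. 25, no. 5, pp. 985--994, 2009.

\bibitem{Falco}
P. Falco and C. Natale, ``On the stability of closed-loop inverse kinematics algorithms for redundant robots,'' \emph{IEEE Trans. Robot.}, vol. 27, no. 4, pp. 780--784, 2011.

\bibitem{Fiore}
M. D. Fiore and C. Natale, ``On the convergence of a closed-loop inverse kinematics solver with time-varying task functions,'' \emph{IEEE Robot. Autom. Lett.}, 2024.

\bibitem{Marti}
J. Marti-Saumell, A. Santamaria-Navarro, C. Ocampo-Martinez, and J. Andrade-Cetto, ``Multi-task closed-loop inverse kinematics stability through semidefinite programming,'' arXiv:2004.11171, 2020.

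\bibitem{AnLeeNonsmooth}
S. An and D. Lee, ``Prioritized inverse kinematics: Nonsmoothness, trajectory existence, task convergence, stability,'' arXiv:1905.03416, 2019.

\bibitem{AnLeePark}
S. An, D. Lee, and G. Park, ``Input-output feedback linearization preserving task priority for multivariate nonlinear systems having singular input gain matrix,'' arXiv:2305.01903, 2023.

\bibitem{AnLee}
S. An and D. Lee, ``Prioritized inverse kinematics: Desired task trajectories in nonsingular task spaces,'' arXiv:1910.10300, 2019.

\bibitem{Russo}
G. Russo, M. di Bernardo, and E. D. Sontag, ``A contraction approach to the hierarchical analysis and design of networked systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 5, pp. 1328--1331, 2013.

\bibitem{Bhat}
S. P. Bhat and D. S. Bernstein, ``Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria,'' \emph{Math. Control Signals Syst.}, vol. 22, pp. 155--184, 2010.

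\bibitem{Hairer}
E. Hairer, S. P. N{\o}rsett, and G. Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed. Springer, 1993.

\bibitem{Teschl}
G. Teschl, \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
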